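\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hW}{\widehat{W}}
\DeclareMathOperator{\tr}{tr}
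\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Global Convergence on Non-convex Control Domains:\\ A Dichotomy for Successive Approximations\\ in Linear-Convex Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We study stochastic control problems with smooth convex state costs, a drift that is linear in the state, and a diffusion that depends on the control but not on the state. The control domain is an arbitrary compact set. Work is measured by the number of adjoint equations solved, each up to a mean-square tolerance. We show that a Gaussian coupling condition on pairs of control values decides whether the global minimum can be reached. If it holds, a method of successive approximations (MSA) with randomized rounding comes within $\delta$ of the minimum, in expectation, after $O(1/\delta)$ solves, uniformly in the state dimension. If it fails, every method needs, in the worst case, a number of solves or a precision that is exponential in the dimension, already at a fixed accuracy. The first case occurs exactly when all value functions in the class are convex. When the control acts through a diagonal covariance, we also find the exact least factor $\gamma^*$ such that one can efficiently match the optimal value under $\gamma^*$ times the noise variance. For a scalar input entering the drift and the diffusion linearly, $\gamma^*$ equals $1$ on $\{-1,1\}$, $9/8$ on $\{1,2\}$, and $\infty$ on $\{0,1\}$.

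\vspace{0.2cm}
\textbf{MSC2020 subject classification:} 93E20, 49M05, 60H30, 68Q17

\section{Introduction}

The method of successive approximations turns the maximum principle into an iteration: solve the state equation, solve the adjoint equation, and improve the control by a pointwise minimization \cite{CL}. For convex problems it reaches the global minimum, and the number of iterations need not grow with the dimension. If only the drift is controlled, a non-convex control domain $U$ costs nothing, because fast switching imitates every convex combination of control values. If the diffusion is controlled, fast switching averages $\sigma\sigma\tp$ instead of $\sigma$, and this argument breaks down.

We determine what can still be achieved for the problem of minimizing
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X^u(T))+\int_0^T\big(f(t,X^u(t))+g(t,u(t))\big)\dd t\Big]
\end{equation}
over $U$-valued controls, subject to
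\begin{equation}\label{state}
\dd X^u(t)=\big(A(t)X^u(t)+b(t,u(t))\big)\dd t+\sigma(t,u(t))\dd W(t),\qquad X^u(0)=x_0\in\R^n,
\end{equation}
where $\Phi$ and $f(t,\cdot)$ are convex with Lipschitz gradients.

Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} and Sethi and \v{S}i\v{s}ka \cite{SS} stabilized the stochastic MSA by adding a penalty to the Hamiltonian. They obtained global rates when the first-order maximum principle is sufficient. The mirror descent analysis in \cite{KSSZ} requires the diffusion coefficient to be linear in a measure-valued control, which is not what switching produces. Ji and Xu \cite{JX} treated non-convex domains directly, through spike variations and the second-order adjoint of Peng \cite{Peng}. For \eqref{cost}--\eqref{state} with an uncontrolled drift and quadratic state costs, they showed that the residual of Peng's principle dominates the optimality gap for every $U$. Using \cite{Zhou}, they also stated global convergence for all linear-convex data. That statement needs a restriction on $U$, as Example~\ref{ex} shows. The recent soft-update method of Ji and Liu \cite{JL} works on convex domains and drives the same residual to zero.

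This leaves two questions. On which domains can \emph{any} method based on adjoint equations reach the global minimum at a dimension-free rate? On the other domains, how close can it get?

To make them precise, we fix $U$ and the way the control acts, through continuous maps $w:U\to\R^l$ and $\Sigma:U\to\R^{k\times d}$. We then consider all problems, in all dimensions $n$, with
\begin{equation}\label{class}
b(t,u)=B(t)w(u),\qquad \sigma(t,u)=D(t)\Sigma(u),\qquad g(t,u)=c(t)\cdot w(u).
\end{equation}
Put $a=\Sigma\Sigma\tp$. The decisive condition is the following.

\begin{itemize}
\item[(P)] For all $u_1,u_2\in U$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, there are jointly Gaussian vectors $G_i\sim N(0,a(u_i))$ and a probability measure $\nu$ on $U$ such that
\[
\int w\,\dd\nu=\lambda_1w(u_1)+\lambda_2w(u_2),\qquad \int a\,\dd\nu\preceq\Cov(\lambda_1G_1+\lambda_2G_2).
\]
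\end{itemize}

Our main result, Theorem~\ref{thm-dich}, is a dichotomy for all $(U,w,\Sigma)$. Under (P), $O(1/\delta)$ solves of the first-order adjoint equation, with tolerance of order $\delta$, produce a randomized $U$-valued control whose expected cost is within $\delta$ of the global minimum. The constants do not depend on $n$. If (P) fails, there are $\alpha,\delta_0>0$ such that no method can guarantee accuracy $\delta_0$ with $e^{\alpha n}$ solves of tolerance $e^{-\alpha n}$. This remains true if the method also uses second-order adjoints and exact pointwise derivatives of the costs. Moreover, (P) holds if and only if every value function in the class is convex.

For the second question, let $V_\gamma$ be the optimal value when $\sigma$ is replaced by $\sqrt\gamma\,\sigma$. We ask for a control of the original system with $J(u)\leqslant V_\gamma+\delta$. When the matrices $a(u)$ are diagonal, Theorem~\ref{thm-diag} gives an explicit $\gamma^*\in[1,\infty]$ such that $O(1/\delta)$ solves suffice for $\gamma\geqslant\gamma^*$ and the exponential lower bound holds for $\gamma<\gamma^*$. For instance, if $U\subset\R$ and $w(u)=\Sigma(u)=u$, then
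\begin{equation}\label{gap}
\gamma^*=\sup_{(u_-,u_+)}\frac{(|u_-|+|u_+|)^2}{4|u_-u_+|},
\end{equation}
where $(u_-,u_+)$ runs over the bounded components of $\R\setminus U$, and $\gamma^*=1$ if there are none.

The upper bounds have two ingredients. First, we run the modified MSA of \cite{KSS,SS} on a set of square roots of covariances that is convex only up to rotations of the noise. Rotating the Brownian motion of a competitor is enough for the usual argument for the rate $1/m$ \cite{Nes}. Optimal Gaussian couplings play a related role in Bures--Wasserstein optimization \cite{CMRS}. Second, we return to $U$ by making the true state track the average of coupled copies of the relaxed state, in the spirit of Maurey's empirical method \cite{Pis}.

The lower bound adapts the symmetry gap technique of submodular optimization \cite{FMV,Von}, with a tolerance as in the statistical query model \cite{Kea}. The dichotomy resembles the one for valued constraint satisfaction problems \cite{TZ}. Conditions under which parabolic equations preserve convexity are known \cite{ALL,LM}. What is new here is that this property is the exact boundary for global convergence.

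As in \cite{KSS,SS,JX}, we count adjoint solves and not the arithmetic needed for each of them, which is a separate matter (see \cite{ZJ}). Section 2 fixes the model. Section 3 constructs the algorithm, proves the lower bound, and derives the two classifications.

\section{Preliminaries}

\subsection{Basic settings}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and product, $|\cdot|_{\rm op}$ for the operator norm, $S^+$ for the pseudoinverse of $S$, and $\preceq$ for the order on symmetric matrices. Brownian motions carry their augmented natural filtrations. The space $\mathcal M^2$ consists of the progressively measurable processes with $\|\varphi\|^2=\E\int_0^T|\varphi|^2\dd t<\infty$, and its scalar product is $(\cdot,\cdot)$. We also put $[\varphi]=\sup_t(\E|\varphi(t)|^2)^{1/2}$.

For a probability measure $\nu\in\mathcal P(U)$, write $\psi[\nu]=\int\psi\,\dd\nu$. Only finitely many such integrals matter at a time. By Carath\'eodory's theorem we may therefore take $\nu$ with a bounded number of atoms. Every pointwise choice below is made from the nonempty compact sections of a closed set, so it can be made Borel measurably.

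A \emph{Gaussian coupling} of $\Lambda_1,\dots,\Lambda_R\succeq0$ is a centered jointly Gaussian family $(G_r)$ with $\Cov G_r=\Lambda_r$. We use three elementary facts.
\begin{itemize}
\item[(G1)] The joint covariance matrices of these couplings form a compact convex set.
\item[(G2)] If $S,S'$ have the same size and $SS\tp=S'{S'}\tp$, then $S'=SO$ for an orthogonal $O$.
\item[(G3)] Every Gaussian coupling of $(E_r\Lambda_rE_r\tp)_r$ has the law of $(E_rG_r)_r$ for some Gaussian coupling $(G_r)$ of $(\Lambda_r)$. To see this, draw the $G_r$ independently from their conditional laws given $E_rG_r$.
\end{itemize}

\subsection{Problem formulation}

Let $U$ be a nonempty compact subset of a Euclidean space and $W$ a $d$-dimensional Brownian motion. Admissible controls are the progressively measurable $U$-valued processes.

\begin{assumption}\label{ass}
(i) $A,b,\sigma,g,f$ are continuous, and $|x_0|,|A|_{\rm op},|b|,|\sigma|,|g|\leqslant L$.

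(ii) $\Phi$ and $f(t,\cdot)$ are convex and differentiable. Their gradients are $L$-Lipschitz and have norm at most $L$ at the origin.
\end{assumption}

The \emph{class of} $(U,w,\Sigma)$ consists of the problems that satisfy Assumption~\ref{ass} and \eqref{class}, with continuous $B,D,c$ of operator norm at most $L$, for some $n,T,L$. For $\gamma\geqslant1$, let $V_\gamma$ be the infimum of \eqref{cost} when $\sigma$ is replaced by $\sqrt\gamma\,\sigma$. Thus $V_1=\inf J$.

The adjoint equations depend on the control only through the trajectory $X$:
\begin{align}
\dd p&=-\big(A\tp p+f_x(t,X)\big)\dd t+q\,\dd W,& p(T)&=\Phi_x(X(T)),\label{adj1}\\
\dd P&=-\big(A\tp P+PA+f_{xx}(t,X)\big)\dd t+\textstyle\sum_iQ^i\dd W^i,& P(T)&=\Phi_{xx}(X(T)).\label{adj2}
\end{align}

A \emph{method} knows all the data except $\Phi$ and $f$. It may use a random seed and unlimited computation, and it returns an admissible control. It learns about the costs through adaptively chosen \emph{queries} of two kinds.
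\begin{itemize}
\item[(Q1)] It submits any continuous adapted process $X$ with $[X]<\infty$, on a Wiener space of its choice. It receives $\E[\Phi(X(T))+\int_0^Tf(t,X)\dd t]$, the solution $(p,q)$ of \eqref{adj1}, and, for twice differentiable costs, the solution $(P,Q)$ of \eqref{adj2}. Each of the three carries an arbitrary error of size at most $\eta(1+[X]^2)$, measured in $\mathcal M^2$ for processes. We call $\eta\in(0,1]$ the \emph{tolerance}.
\item[(Q2)] It submits a point $(t,x)$ and receives the exact values there of $\Phi$, $f$ and all their existing derivatives.
\end{itemize}
A tolerance is present in any numerical solver. It is also needed for the count to be meaningful, since one exact answer for a nondegenerate Gaussian $X(T)$ would reveal $\Phi_x$ everywhere.

\begin{definition}\label{def-att}
Fix $(U,w,\Sigma)$ and $\gamma\in[1,\infty)$.

(i) The factor $\gamma$ is \emph{attainable} if for all $T,L$ there is a constant $C$ with the following property. For every $n$ and $\delta\in(0,1)$, some method makes at most $C/\delta$ queries of tolerance $\delta/C$ and achieves $\E_{\rm seed}J(u)\leqslant V_\gamma+\delta$ on every problem of the class with these $n,T,L$.

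(ii) The factor $\gamma$ is \emph{hard} if there are $L,\alpha,\delta_0>0$ with the following property. For every large multiple $n$ of $k$ and every method making at most $e^{\alpha n}$ queries, there are a problem of the class with parameters $n$, $T=1$, $L$, and answers of tolerance $e^{-\alpha n}$, for which $J(u)\geqslant V_\gamma+\delta_0$ with probability at least $1-e^{-\alpha n}$.
\end{definition}

Since $|J(u)-V_\gamma|$ is bounded in terms of $T,L,\gamma$, a hard factor is not attainable.

We also need an auxiliary problem, driven by a Brownian motion $\hW$ of dimension $\hat d\geqslant d$. For $\theta=(\beta,S,\kappa)\in\mathcal M^2$ with values in $\R^n\times\R^{n\times\hat d}\times\R$, let
\begin{gather*}
\dd X^\theta=(AX^\theta+\beta)\dd t+S\,\dd\hW,\qquad X^\theta(0)=x_0,\\
\hJ(\theta)=\E\Big[\Phi(X^\theta(T))+\int_0^T\big(f(t,X^\theta)+\kappa\big)\dd t\Big].
\end{gather*}
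For a bounded measurable path $I$, put $F(I)=\Phi(x(T))+\int_0^Tf(t,x(t))\dd t$, where $x(t)=x_0+\int_0^tAx\,\dd s+I(t)$. The functional $F$ is convex. Until the end of Section 3.2, $C$ denotes constants that depend only on $T$ and $L$.

\begin{lemma}\label{lem-smooth}
Let $\rho=L(1+T)e^{(2L+1)T}$. Let $\nabla\hJ(\theta)=(p,q,1)$, where $(p,q)$ solves \eqref{adj1} along $X^\theta$ with $\hW$ in place of $W$. Then
\begin{equation}\label{smooth}
0\leqslant\hJ(\theta')-\hJ(\theta)-(\nabla\hJ(\theta),\theta'-\theta)\leqslant\tfrac\rho2\|\theta'-\theta\|^2 .
\end{equation}
Moreover, for random paths $I,I'$,
\begin{equation}\label{lip}
|\E F(I)-\E F(I')|\leqslant C(1+[I]+[I'])[I-I'].
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=X^{\theta'}-X^\theta$. It\^o's formula for $|Y|^2$ and Gronwall's inequality give $[Y]^2\leqslant e^{(2L+1)T}\|\theta'-\theta\|^2$. It\^o's formula for $p\cdot Y$ gives
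\[
\E\Big[\Phi_x(X^\theta(T))\cdot Y(T)+\int_0^Tf_x(t,X^\theta)\cdot Y\,\dd t\Big]=(p,\beta'-\beta)+(q,S'-S).
\]
The Taylor remainders of $\Phi$ and $f$ lie between $0$ and $\frac L2|Y|^2$, which proves \eqref{smooth}. Next, Gronwall's inequality gives $[x-x']\leqslant e^{LT}[I-I']$. This implies \eqref{lip}, because the gradients grow linearly.
\end{proof}

Let $\Theta(t)$, $t\in[0,T]$, be a Hausdorff continuous family of nonempty compact sets. A \emph{$\Theta$-control} is a process $\theta\in\mathcal M^2$ with $\theta(t)\in\Theta(t)$. For $M$ a power of two, put $h=T/M$, $t_j=jh$ and $Z_j=h^{-1/2}(\hW(t_j)-\hW(t_{j-1}))$.

\begin{lemma}\label{lem-step}
Every $\Theta$-control is the limit in $\mathcal M^2$, as $M\to\infty$, of processes equal to $\vartheta_j(Z_1,\dots,Z_{j-1})$ on $[t_{j-1},t_j)$, where $\vartheta_j$ is Borel with values in $\Theta(t_{j-1})$.
\end{lemma}

\begin{proof}
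Without the constraint on the values, this follows from the density of simple processes and martingale convergence. Now replace each value by a nearest point of $\Theta(t_{j-1})$. This at most doubles its distance to $\theta(t)$, up to the Hausdorff distance between $\Theta(t)$ and $\Theta(t_{j-1})$.
\end{proof}

\section{The algorithm}

Sections 3.1 and 3.2 use only Assumption~\ref{ass}. The form \eqref{class} is needed from Section 3.3 on.

\subsection{A descent estimate to construct the algorithm}

For an orthogonal $\hat d\times\hat d$ matrix $O$, write $(\beta,S,\kappa)O=(\beta,SO,\kappa)$.

\begin{definition}\label{def-rel}
A \emph{relaxation} is a Hausdorff continuous family of nonempty compact sets $\Theta(t)\subset\R^n\times\R^{n\times\hat d}\times\R$, bounded by $L$, with the following properties.
\begin{itemize}
\item[(R1)] For $\theta,\theta'\in\Theta(t)$ and $\lambda\in[0,1]$, there is an orthogonal $O$ with $(1-\lambda)\theta+\lambda\theta'O\in\Theta(t)$.
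\item[(R2)] For $(\beta,S,\kappa)\in\Theta(t)$, there is $\nu\in\mathcal P(U)$ with
\[
b(t,\cdot)[\nu]=\beta,\qquad(\sigma\sigma\tp)(t,\cdot)[\nu]\preceq SS\tp,\qquad g(t,\cdot)[\nu]\leqslant\kappa .
\]
\end{itemize}
Let $\Theta^\circ(t)=\{\theta O:\theta\in\Theta(t),\ O\text{ orthogonal}\}$, and let $V_\Theta$ be the infimum of $\hJ$ over the $\Theta^\circ$-controls.
\end{definition}

The sets $\Theta(t)$ need not be convex. Nevertheless, one penalized Hamiltonian minimization makes progress toward the global value.

\begin{proposition}\label{prop-descent}
Let $\Theta$ be a relaxation and $\theta$ a $\Theta$-control. Let $(\tilde p,\tilde q)$ be an answer of tolerance $\eta$ to the query $X^\theta$, and choose
\begin{equation}\label{update}
\theta^{\rm new}(t)\in\operatorname*{arg\,min}_{\vartheta=(\beta,S,\kappa)\in\Theta(t)}\Big\{\tilde p(t)\cdot\beta+\langle\tilde q(t),S\rangle+\kappa+\rho|\vartheta-\theta(t)|^2\Big\}.
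\end{equation}
Then, for every $\lambda\in[0,1]$,
\begin{equation}\label{descent}
\hJ(\theta^{\rm new})-V_\Theta\leqslant(1-\lambda)\big(\hJ(\theta)-V_\Theta\big)+C(\lambda+\eta)^2 .
\end{equation}
\end{proposition}

The proof needs the following lemma, which aligns a competitor with the current iterate.

\begin{lemma}\label{lem-align}
Let $\Theta$ be a relaxation, $\theta$ a $\Theta$-control, $\lambda\in[0,1]$ and $\varepsilon>0$. There is a $\Theta^\circ$-control $\theta'$ such that $\hJ(\theta')\leqslant V_\Theta+\varepsilon$ and $(1-\lambda)\theta+\lambda\theta'$ is a $\Theta$-control.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-step} to a nearly optimal $\Theta^\circ$-control, and project the result onto $\Theta^\circ(t)$ at each $t$. Since $\hJ$ is continuous, we obtain a $\Theta^\circ$-control $\theta^*$ with $\hJ(\theta^*)\leqslant V_\Theta+\varepsilon$ and
\[
\theta^*(t)=\vartheta_j(t,Z_1,\dots,Z_{j-1}),\qquad t\in[t_{j-1},t_j).
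\]
By (R1), there is a Borel map $\mathcal O$ with orthogonal values such that $(1-\lambda)\xi+\lambda\xi'\mathcal O(t,\xi,\xi')\in\Theta(t)$ for $\xi\in\Theta(t)$ and $\xi'\in\Theta^\circ(t)$. Successively on the intervals $[t_{j-1},t_j)$, define
\[
\vartheta(t)=\vartheta_j(t,Z_1',\dots,Z_{j-1}'),\qquad O(t)=\mathcal O(t,\theta(t),\vartheta(t)),\qquad\dd W'(t)=O(t)\,\dd\hW(t),
\]
where $Z_i'$ are the normalized increments of $W'$. This is well defined, since $\vartheta(t)$ uses only increments from earlier intervals. By L\'evy's theorem, $W'$ is a Brownian motion.

Put $\theta'=\vartheta O$. If $S$ is the matrix component of $\vartheta$, then $SO\,\dd\hW=S\,\dd W'$. Hence the state and the cost of $\theta'$ are the same functionals of $W'$ as those of $\theta^*$ are of $\hW$. So $\hJ(\theta')=\hJ(\theta^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-descent}]
Write $(\tilde p,\tilde q,1)=\nabla\hJ(\theta)+e$. Since $[X^\theta]\leqslant C$, we have $\|e\|\leqslant C\eta$. Let $\theta'$ be given by Lemma~\ref{lem-align}, and put $\Delta=\theta^{\rm new}-\theta$. Then
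\begin{align*}
\hJ(\theta^{\rm new})-\hJ(\theta)&\leqslant(\nabla\hJ(\theta)+e,\Delta)+\rho\|\Delta\|^2+\tfrac1{2\rho}\|e\|^2\\
&\leqslant\lambda(\nabla\hJ(\theta)+e,\theta'-\theta)+\rho\lambda^2\|\theta'-\theta\|^2+\tfrac1{2\rho}\|e\|^2\\
&\leqslant\lambda\big(\hJ(\theta')-\hJ(\theta)\big)+C(\lambda+\eta)^2 .
\end{align*}
The first line uses the upper bound in \eqref{smooth} and Young's inequality. The second tests \eqref{update} with $\theta+\lambda(\theta'-\theta)$. The third uses the lower bound in \eqref{smooth}. Let $\varepsilon\to0$.
\end{proof}

\subsection{Construction and convergence of the algorithm}

It remains to turn a $\Theta$-control into a $U$-valued one. By (R2), switching reproduces the drift and generates less noise. This alone does not lower the cost, because later relaxed decisions respond to the noise that is now missing. We therefore run many virtual copies of the relaxed system. Each copy receives the real noise and its own simulation of the missing part. The real control follows their average, in which the simulated parts nearly cancel.

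Let $\omega$ be a modulus of continuity of $(b,\sigma,g)$ in $t$, uniform in $u$.

\begin{algo}\label{alg}
The input is a relaxation $\Theta$ and an integer $m\geqslant1$.
\begin{enumerate}
\item Choose any $\Theta$-control $\theta^0$. Apply \eqref{update} $m$ times to obtain $\theta^m$.
\item By Lemma~\ref{lem-step}, choose $M$ and maps $\vartheta_j$ whose step process $\theta^{\rm st}$ satisfies
\[
\|\theta^{\rm st}-\theta^m\|+\sqrt h+\omega(h)\leqslant1/m.
\]
\item Put $K=m^2$. Draw a seed of independent vectors $\zeta_j^i\sim N(0,I_{\hat d})$, for $i\leqslant K$ and $j\leqslant M$, independent of $W$.
\item For $j=1,\dots,M$, define the control $u$ on $[t_{j-1},t_j)$ as follows.
\begin{enumerate}
\item For each $i$, put $\theta_j^i=(\beta_j^i,S_j^i,\kappa_j^i)=\vartheta_j(Z_1^i,\dots,Z_{j-1}^i)$.
\item Use (R1) with $\lambda=1/2,\dots,1/K$ in turn to choose orthogonal $O_j^i$ such that
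\[
(\bar\beta_j,\bar S_j,\bar\kappa_j):=\frac1K\sum_{i=1}^K\theta_j^iO_j^i\in\Theta(t_{j-1}).
\]
\item Choose a finitely supported $\nu_j$ for this point as in (R2). Let $u$ take each value $v$ in the support of $\nu_j$ on a subinterval of length $h\nu_j(\{v\})$.
\item Put $\Lambda_j=(\sigma\sigma\tp)(t_{j-1},\cdot)[\nu_j]$ and $R_j=\bar S_j^+\Lambda_j(\bar S_j^+)\tp$. At time $t_j$, set
\[
Y_j=\frac1{\sqrt h}\int_{t_{j-1}}^{t_j}\sigma(t_{j-1},u(t))\dd W(t),\qquad Z_j^i=O_j^i\Big(\bar S_j^+Y_j+(I_{\hat d}-R_j)^{1/2}\zeta_j^i\Big).
\]
\end{enumerate}
\item Return $u$.
\end{enumerate}
\end{algo}

Only Step 1 makes queries. For each value of the seed, $u$ is an admissible control.

\begin{theorem}\label{thm-conv}
Let Assumption~\ref{ass} hold and let $\Theta$ be a relaxation. With $m$ queries of tolerance $\eta$, Algorithm~\ref{alg} returns a control such that
\[
\E_{\rm seed}J(u)\leqslant V_\Theta+C\Big(\frac1m+\eta\Big),
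\]
where $C$ depends only on $T$ and $L$. In particular, $V_1\leqslant V_\Theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the iteration.} Put $e_s=\hJ(\theta^s)-V_\Theta$ and $\lambda_s=\max\{2/(s+2),\eta\}$. With the constant $C$ of \eqref{descent},
\[
e_{s+1}\leqslant(1-\lambda_s)e_s+4C\lambda_s^2.
\]
Since $\lambda_0=1$, we get $e_1\leqslant4C\leqslant8C\lambda_1$. If $e_s\leqslant8C\lambda_s$, then $e_{s+1}\leqslant8C\lambda_s(1-\lambda_s/2)\leqslant8C\lambda_{s+1}$. Hence $e_m\leqslant8C\lambda_m$.

\emph{Step 2: each copy has the law of the relaxed system.} Let $\mathcal G_j$ be generated by $W$ up to time $t_j$ and by the seeds of the first $j$ intervals. The choices in 4(a)--(c) are $\mathcal G_{j-1}$-measurable. Thus, given $\mathcal G_{j-1}$, the vector $Y_j$ has law $N(0,\Lambda_j)$ and is independent of the $\zeta_j^i$.

By (R2), $\Lambda_j\preceq\bar S_j\bar S_j\tp$. This has two consequences. First, $R_j\preceq\bar S_j^+\bar S_j\preceq I_{\hat d}$, so the square root in 4(d) exists. Second, $Y_j$ lies in the range of $\bar S_j$ almost surely, so that
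\begin{equation}\label{range}
\bar S_j\bar S_j^+Y_j=Y_j .
\end{equation}
Given $\mathcal G_{j-1}$, the vector $Z_j^i$ is centered Gaussian with covariance $I_{\hat d}$. So for each fixed $i$, the vectors $Z_1^i,\dots,Z_M^i$ are independent and standard Gaussian. Define
\[
I^i(t)=\sum_{t_j\leqslant t}\big(h\beta_j^i+\sqrt h\,S_j^iZ_j^i\big).
\]
This path has the law of the input $\int\beta^{\rm st}\dd t+\int S^{\rm st}\dd\hW$, held constant between grid points. By \eqref{lip} and Step 2 of the algorithm,
\begin{equation}\label{copy}
\E\Big[F(I^i)+h\sum_j\kappa_j^i\Big]\leqslant\hJ(\theta^{\rm st})+C\sqrt h\leqslant\hJ(\theta^m)+C/m .
\end{equation}

\emph{Step 3: the real state tracks the average.} Let $\bar I=K^{-1}\sum_iI^i$. By \eqref{range},
\[
\bar I(t)=\sum_{t_j\leqslant t}\big(h\bar\beta_j+\sqrt h\,Y_j+\sqrt h\,E_j\big),\qquad E_j=\frac1K\sum_{i=1}^KS_j^iO_j^i(I_{\hat d}-R_j)^{1/2}\zeta_j^i .
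\]
The $E_j$ are martingale differences, and $\E|E_j|^2\leqslant L^2/K$ because the seeds are independent. By the choice of $u$,
\[
h\bar\beta_j+\sqrt h\,Y_j=\int_{t_{j-1}}^{t_j}b(t_{j-1},u)\dd t+\int_{t_{j-1}}^{t_j}\sigma(t_{j-1},u)\dd W .
\]
The real input $I^u(t)=\int_0^tb(s,u)\dd s+\int_0^t\sigma(s,u)\dd W$ therefore satisfies
\[
[I^u-\bar I]\leqslant C\big(\sqrt h+\omega(h)+K^{-1/2}\big)\leqslant C/m.
\]
Also $\int_0^Tg(t,u)\dd t\leqslant h\sum_j\bar\kappa_j+T\omega(h)$. By \eqref{lip} and the convexity of $F$,
\[
\E_{\rm seed}J(u)\leqslant\E\Big[F(\bar I)+h\sum_j\bar\kappa_j\Big]+\frac Cm\leqslant\frac1K\sum_{i=1}^K\E\Big[F(I^i)+h\sum_j\kappa_j^i\Big]+\frac Cm .
\]
Now use \eqref{copy} and Step 1. Letting $m\to\infty$ and $\eta\to0$ gives $V_1\leqslant V_\Theta$.
\end{proof}

\subsection{A lower bound for all methods}

Fix $(U,w,\Sigma)$ and consider the closed convex set
\[
\K=\big\{(w[\nu],\Lambda):\nu\in\mathcal P(U),\ \Lambda\succeq a[\nu]\big\}.
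\]

\begin{theorem}\label{thm-lower}
Let $\gamma\geqslant1$. Suppose there are $u_1,\dots,u_R\in U$ and positive weights $\lambda_1,\dots,\lambda_R$ with sum one such that
\begin{equation}\label{fail}
\Big(\sum_r\lambda_rw(u_r),\ \gamma\Cov\Big(\sum_r\lambda_rG_r\Big)\Big)\notin\K
\end{equation}
for every Gaussian coupling $(G_r)$ of $(a(u_r))$. Then $\gamma$ is hard. The hard problems can be chosen with $A=0$, $B=0$, $f=0$, $x_0=0$ and a nonnegative $\Phi\in C^\infty$.
\end{theorem}

We divide time into $N$ slots, each of which feeds its own block $x_j\in\R^k$ of the state. Each slot has a hidden type $\tau_j\in\{1,\dots,R\}$. The terminal cost will reward the use of $u_{\tau_j}$ in slot $j$, but it will look like $|x|^2$ to any query chosen without knowledge of $\tau$.

For $k\times k$ matrices $\Lambda_r\succeq0$, define
\[
\mm(\Lambda_1,\dots,\Lambda_R)=\max\Big\{\Big(\E\Big|\sum_r\lambda_rG_r\Big|^2\Big)^{1/2}:(G_r)\text{ is a Gaussian coupling of }(\Lambda_r)\Big\}.
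\]
By (G3) we may write $G_r=\Lambda_r^{1/2}Z_r$ with coupled standard Gaussian vectors $Z_r$. Hence $\mm$ is continuous. Moreover, $\mm^2\leqslant\sum_r\lambda_r\tr\Lambda_r$. For $x\in(\R^k)^N$, put
\[
\Lambda_r^\tau(x)=\lambda_r^{-1}\sum_{j:\,\tau_j=r}x_jx_j\tp .
\]

\begin{lemma}\label{lem-hide}
Let $\varepsilon\in(0,1)$. For each $\tau\in\{1,\dots,R\}^N$, there are a closed cone $\Y_\tau\subset(\R^k)^N$ and a convex function $\Phi_\tau\in C^\infty$ with the following properties.
\begin{itemize}
\item[(a)] $0\leqslant\Phi_\tau(x)\leqslant|x|^2$, the gradient of $\Phi_\tau$ is $4/\varepsilon$-Lipschitz, and $\Phi_\tau(x)=|x|^2$ in a neighborhood of $\Y_\tau$.
\item[(b)] If the $\tau_j$ are independent with law $(\lambda_r)$, then for every $x$,
\[
\mathbb P(x\notin\Y_\tau)\leqslant2Rk^2e^{-\alpha_0N},\qquad\alpha_0=2\varepsilon^3k^{-2}\min_r\lambda_r^2 .
\]
\item[(c)] For every $x$,
\[
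\Phi_\tau(x)\leqslant(1+\varepsilon)\Big[\sqrt{1+k\varepsilon}\;\mm(\Lambda^\tau(x))+\Big(\varepsilon N\sum_j|x_j|^4\Big)^{1/4}\Big]^2+4\varepsilon|x|+\varepsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The cone.} Put $\Xi(y)=\sum_jy_jy_j\tp+\varepsilon|y|^2I_k$. Let $\Y_\tau$ consist of those $y$ for which there is an index set $\mathcal I$, with $|\mathcal I|\leqslant\varepsilon N$, such that
\begin{equation}\label{cone}
\sum_{j\notin\mathcal I,\ \tau_j=r}y_jy_j\tp\preceq\lambda_r\,\Xi(y),\qquad r=1,\dots,R.
\end{equation}
This is a closed cone containing $0$.

To prove (b), fix $y\neq0$ and take $\mathcal I=\{j:|y_j|^2>|y|^2/(\varepsilon N)\}$. Then $|\mathcal I|\leqslant\varepsilon N$ and $\sum_{j\notin\mathcal I}|y_j|^4\leqslant|y|^4/(\varepsilon N)$. Consider the matrices $\sum_{j\notin\mathcal I}(1_{\{\tau_j=r\}}-\lambda_r)y_jy_j\tp$. By Hoeffding's inequality, a given entry exceeds $\lambda_r\varepsilon|y|^2/k$ in absolute value with probability at most $2e^{-\alpha_0N}$. If no entry does, then \eqref{cone} holds.

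\emph{A bound on the cone.} Let $y\in\Y_\tau$, with its set $\mathcal I$, and let $x$ be arbitrary. Put $C_r=\lambda_r^{-1}\sum_{j\notin\mathcal I,\,\tau_j=r}x_jy_j\tp$. By \eqref{cone},
\[
\begin{pmatrix}\Lambda_r^\tau(x)&C_r\\C_r\tp&\Xi(y)\end{pmatrix}\succeq\lambda_r^{-1}\sum_{j\notin\mathcal I,\ \tau_j=r}\begin{pmatrix}x_j\\y_j\end{pmatrix}\begin{pmatrix}x_j\\y_j\end{pmatrix}\tp\succeq0 .
\]
Take $Y\sim N(0,\Xi(y))$. Take vectors $G_r$, conditionally independent given $Y$, such that $(G_r,Y)$ is centered Gaussian with the covariance on the left. Then $(G_r)$ is a Gaussian coupling of $\Lambda^\tau(x)$, and
\[
\sum_{j\notin\mathcal I}x_j\cdot y_j=\sum_r\lambda_r\tr C_r=\E\Big[Y\cdot\sum_r\lambda_rG_r\Big]\leqslant\sqrt{1+k\varepsilon}\;|y|\,\mm(\Lambda^\tau(x)).
\]
By H\"older's inequality, $\sum_{j\in\mathcal I}x_j\cdot y_j\leqslant|y|(\varepsilon N\sum_j|x_j|^4)^{1/4}$. Let $\mathcal N(x)$ be the square bracket in (c). We have shown that $x\cdot y\leqslant|y|\mathcal N(x)$, and hence
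\begin{equation}\label{asp}
|x|^2-\dist(x,\Y_\tau)^2=\sup_{y\in\Y_\tau}(2x\cdot y-|y|^2)\leqslant\mathcal N(x)^2 .
\end{equation}

\emph{The function.} Let $\Y'$ be the closed $\varepsilon$-neighborhood of $\Y_\tau$. Consider its Asplund function \cite{Asp} and a rescaled Moreau envelope:
\[
\phi(x)=\sup_{y\in\Y'}(2x\cdot y-|y|^2),\qquad\tilde\phi(x)=(1+\varepsilon)\inf_z\Big(\phi(z)+\frac{|x-z|^2}\varepsilon\Big).
\]
Both are convex, and the gradient of $\tilde\phi$ is $4/\varepsilon$-Lipschitz. We have $\phi(x)=|x|^2-(\dist(x,\Y_\tau)-\varepsilon)_+^2$. Together with \eqref{asp}, this gives
\begin{equation}\label{env}
\tilde\phi(x)\leqslant|x|^2,\qquad\tilde\phi(x)\leqslant(1+\varepsilon)\phi(x)\leqslant(1+\varepsilon)\mathcal N(x)^2+4\varepsilon|x| .
\end{equation}
For $y\in\Y'$, the inequality $\phi(z)\geqslant2z\cdot y-|y|^2$ yields $\tilde\phi(x)\geqslant(1+\varepsilon)\big(2x\cdot y-(1+\varepsilon)|y|^2\big)$. If $x\in\Y'$, we may take $y=x/(1+\varepsilon)$. So $\tilde\phi(x)=|x|^2$ on $\Y'$.

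Let $\varrho$ be a smooth even probability density supported in the ball of radius $\varepsilon/2$, and put
\[
\Phi_\tau=\tilde\phi*\varrho-\int|z|^2\varrho(z)\dd z.
\]
This function is smooth and convex. It is at most $|x|^2$, with equality within distance $\varepsilon/2$ of $\Y_\tau$. In particular it has its minimum $0$ at the origin, and (a) follows. The Lipschitz bound on the gradient gives $\Phi_\tau\leqslant\tilde\phi+\varepsilon$, so (c) follows from \eqref{env}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Constants in this proof do not depend on $N$.

\emph{Step 1: separation.} By (G1), the points in \eqref{fail} form a compact convex set. Separate it strictly from $\K$ by a functional $(v,\Lambda)\mapsto c_0\cdot v+\tr(\Gamma\Lambda)$, with $\Gamma$ symmetric, that is larger on $\K$. Since the functional is bounded below on $\K$, we have $\Gamma\succeq0$. Put
\[
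h_*=\min_{u\in U}\big(c_0\cdot w(u)+\tr(\Gamma a(u))\big),\qquad\Lambda_r^*=\gamma\,\Gamma^{1/2}a(u_r)\Gamma^{1/2}.
\]
By (G3), the separation says that for some $\delta_0>0$,
\begin{equation}\label{sep}
\sum_r\lambda_r\,c_0\cdot w(u_r)+\mm(\Lambda^*)^2=h_*-4\delta_0 .
\end{equation}

\emph{Step 2: the system.} Let $n=kN$ and $T=1$. Let $\chi:[0,1]\to[0,2]$ be continuous and vanish at the points $j/N$, with $\int\chi^2\dd t=1/N$ over each slot $[(j-1)/N,j/N]$. In slot $j$, let the $j$th block of $D(t)$ be $\chi(t)\Gamma^{1/2}$ and let the other blocks vanish. Put $c(t)=\chi(t)^2c_0$, and take $A=0$, $B=0$, $f=0$, $x_0=0$.

Write $J^0$ and $J^\tau$ for the cost functionals with terminal costs $|x|^2$ and $\Phi_\tau$. By the It\^o isometry, every admissible $u$ satisfies
\begin{equation}\label{visible}
J^0(u)=\E\int_0^1\chi^2\big(c_0\cdot w(u)+\tr(\Gamma a(u))\big)\dd t\geqslant h_* .
\end{equation}

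\emph{Step 3: the hidden control.} Call $\tau$ \emph{typical} if the frequency of each type $r$ is within $N^{-1/3}$ of $\lambda_r$. For large $N$, a random $\tau$ as in Lemma~\ref{lem-hide}(b) is typical with probability at least $1/2$.

Let $\tau$ be typical, and use the value $u_{\tau_j}$ in slot $j$ for the system with diffusion $\sqrt\gamma\,\sigma$. The terminal blocks $\xi_j$ are independent with laws $N(0,\Lambda_{\tau_j}^*/N)$. As $N\to\infty$, uniformly over typical $\tau$, the running cost tends to $\sum_r\lambda_rc_0\cdot w(u_r)$ and $\Lambda_r^\tau(\xi)\to\Lambda_r^*$ in $L^2$. By the continuity and growth of $\mm$, it follows that $\E\,\mm(\Lambda^\tau(\xi))^2\to\mm(\Lambda^*)^2$. Moreover, $\E|\xi|^2$ and $N\sum_j\E|\xi_j|^4$ are bounded independently of $N$ and $\varepsilon$.

By Lemma~\ref{lem-hide}(c) and \eqref{sep}, we can therefore fix $\varepsilon$ so small that, for all large $N$ and all typical $\tau$, the problem with terminal cost $\Phi_\tau$ has
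\begin{equation}\label{hidden}
V_\gamma\leqslant h_*-2\delta_0 .
\end{equation}
With this $\varepsilon$, all our problems belong to the class with one constant $L$.

\emph{Step 4: one query.} Fix a query $X$ of kind (Q1) and put $\xi=X(1)$. The difference $\Delta=\Phi_\tau-|\cdot|^2$ vanishes near $\Y_\tau$. Everywhere it satisfies $|\Delta|\leqslant|x|^2$, $|\Delta_x|\leqslant C|x|$ and $|\Delta_{xx}|^2\leqslant Cn$. Since $A=0$ and $f=0$, both adjoint equations are martingale representations of their terminal values. So each of the three exact answers for $\Phi_\tau$ differs from that for $|x|^2$ by at most
\[
C\sqrt{n\,\mathcal E_\tau}\,(1+\E|\xi|^2),\qquad\text{where}\quad\mathcal E_\tau=\frac{\E\big[(1+|\xi|^2)1_{\{\xi\notin\Y_\tau\}}\big]}{1+\E|\xi|^2}.
\]
By Fubini's theorem and Lemma~\ref{lem-hide}(b), the mean of $\mathcal E_\tau$ over $\tau$ is at most $Ce^{-\alpha_0N}$. By Markov's inequality, the exact answer for $|x|^2$ is a valid answer of tolerance $\eta$ for $\Phi_\tau$, except for a set of $\tau$ of probability at most $Cn\eta^{-2}e^{-\alpha_0N}$. For queries of kind (Q2), the same follows directly from (a) and (b).

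\emph{Step 5: adaptive queries.} Let $\alpha=\alpha_0/(5k)$ and $\eta=e^{-\alpha n}$. For the cost $\Phi_\tau$, answer each query with the exact answer for $|x|^2$ whenever that is valid, and exactly otherwise.

Fix the seed and run the method with the exact answers for $|x|^2$. This gives at most $e^{\alpha n}$ queries and an output $u$, none of which depends on $\tau$. Add $X^u$ to the list of queries. By Step 4, all the answers are valid for $\Phi_\tau$, except with probability at most
\[
(e^{\alpha n}+1)\,Cn\,e^{2\alpha n}e^{-5\alpha n}\leqslant\tfrac12e^{-\alpha n}
\]
for large $n$. When they are all valid, the run on $\Phi_\tau$ is the same run. By \eqref{visible}, its output then satisfies $J^\tau(u)\geqslant h_*-C\eta\geqslant h_*-\delta_0$.

Averaging over the seed, we find a typical $\tau$ for which this inequality fails with probability at most $e^{-\alpha n}$. Together with \eqref{hidden}, this proves that $\gamma$ is hard.
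\end{proof}

\subsection{Global optimality and sharp near-optimality}

To match the two bounds, we restate Theorem~\ref{thm-conv} in terms of $(U,w,\Sigma)$. Matrices are padded with zero columns where necessary.

\begin{lemma}\label{lem-transfer}
Let $\hat d\geqslant d$, and let $\Theta_0\subset\R^l\times\R^{k\times\hat d}$ be a compact set such that:
\begin{itemize}
\item[(i)] $\Theta_0$ has property (R1), with $(v,S)O=(v,SO)$;
\item[(ii)] $(v,SS\tp)\in\K$ for all $(v,S)\in\Theta_0$;
\item[(iii)] for each $u\in U$, $\Theta_0$ contains a pair $(w(u),S)$ with $SS\tp=\gamma a(u)$.
\end{itemize}
Then, for every problem of the class, $\Theta(t)=\{(B(t)v,D(t)S,c(t)\cdot v):(v,S)\in\Theta_0\}$ is a relaxation with $V_\Theta\leqslant V_\gamma$. Consequently, $\gamma$ is attainable by Algorithm~\ref{alg}.
\end{lemma}

\begin{proof}
Properties (R1) and (R2) follow from (i) and (ii). The family is continuous, and it is bounded by $L$ after $L$ is enlarged independently of $n$. By (iii) and (G2), $(b,\sqrt\gamma\,\sigma,g)(t,u)\in\Theta^\circ(t)$. Taking $W$ to be the first $d$ components of $\hW$, we get $V_\Theta\leqslant V_\gamma$. Now apply Theorem~\ref{thm-conv}.
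\end{proof}

\begin{theorem}\label{thm-dich}
Let $U$ be compact and let $w,\Sigma$ be continuous.
\begin{itemize}
\item[(i)] If {\rm(P)} holds, then $\gamma=1$ is attainable: with $m$ queries of tolerance $\eta$, Algorithm~\ref{alg} gives
\[
0\leqslant\E_{\rm seed}J(u)-\inf J\leqslant C(m^{-1}+\eta),
\]
where $C$ depends only on $T$, $L$ and $(U,w,\Sigma)$. Moreover, $V_1$ is a convex function of $x_0$ for every problem of the class.
\item[(ii)] If {\rm(P)} fails, then $\gamma=1$ is hard. Moreover, $V_1$ is not convex in $x_0$ for some problem of the class.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\hat d=\max\{d,2k\}$ and
\[
\Theta_0=\Big\{(v,S):(v,SS\tp)\in\K,\ |S|\leqslant\max_U|\Sigma|\Big\}.
\]
This set is compact and satisfies (ii) and (iii) of Lemma~\ref{lem-transfer} with $\gamma=1$. We check (R1).

Let $(v_i,S_i)\in\Theta_0$ for $i=1,2$, and let $\lambda_1,\lambda_2>0$ have sum one. Choose finitely supported $\nu_i$ with $w[\nu_i]=v_i$ and $a[\nu_i]\preceq S_iS_i\tp$. For each pair $(u,u')$ in the support of $\nu_1\otimes\nu_2$, take a coupling $(G_1^{uu'},G_2^{uu'})$ given by (P). Also take $E_i\sim N(0,S_iS_i\tp-a[\nu_i])$. Let all these pairs and $E_1,E_2$ be independent, and put
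\[
G_i=\sum_{u,u'}\sqrt{\nu_1(\{u\})\nu_2(\{u'\})}\;G_i^{uu'}+E_i .
\]
Then $\Cov G_i=S_iS_i\tp$, and
\[
\Cov(\lambda_1G_1+\lambda_2G_2)\succeq\sum_{u,u'}\nu_1(\{u\})\nu_2(\{u'\})\Cov\big(\lambda_1G_1^{uu'}+\lambda_2G_2^{uu'}\big).
\]
By (P) and the convexity of $\K$, the point $(\lambda_1v_1+\lambda_2v_2,\Cov(\lambda_1G_1+\lambda_2G_2))$ lies in $\K$.

Since $\hat d\geqslant2k$, the pair $(G_1,G_2)$ is in law a linear image of $Z\sim N(0,I_{\hat d})$. By (G2), this image is $(S_1O_1Z,S_2O_2Z)$ with $O_1,O_2$ orthogonal. The matrix $S=\lambda_1S_1+\lambda_2S_2O_2O_1\tp$ then satisfies $SS\tp=\Cov(\lambda_1G_1+\lambda_2G_2)$ and $|S|\leqslant\max_U|\Sigma|$. This proves (R1). Lemma~\ref{lem-transfer} and Theorem~\ref{thm-conv} give the rate and the equality $V_1=V_\Theta$.

To prove convexity, note that here $\Theta^\circ=\Theta$. Take a nearly optimal $\Theta$-control $\theta$ for the initial state $x_0$. Apply Lemma~\ref{lem-align} to the problem started at $x_0'$ to obtain $\theta'$. Then use $(1-\lambda)\theta+\lambda\theta'$ from $(1-\lambda)x_0+\lambda x_0'$. Since $\hJ$ is jointly convex in the initial state and the control, $V_\Theta$ is convex.

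(ii) The failure of (P) is \eqref{fail} with $R=2$ and $\gamma=1$, so Theorem~\ref{thm-lower} gives hardness. We use \eqref{sep} to construct a non-convex value function.

Choose positive definite $\Lambda_i\succeq\Lambda_i^*$ with $\mm(\Lambda)^2\leqslant\mm(\Lambda^*)^2+\delta_0$. Let $\Pi$ be the positive definite solution of $\Pi\Lambda_1\Pi=\Lambda_2$ (see \cite{OP}), and put
\[
\phi_1(x)=\lambda_1|x|^2+\lambda_2\,x\tp\Pi x,\qquad\phi_2(x)=\lambda_2|x|^2+\lambda_1\,x\tp\Pi^{-1}x .
\]
Then $|\lambda_1x+\lambda_2x'|^2\leqslant\lambda_1\phi_1(x)+\lambda_2\phi_2(x')$, with equality when $x'=\Pi x$. For $G\sim N(0,\Lambda_1)$, the pair $(G,\Pi G)$ is a coupling of $(\Lambda_1,\Lambda_2)$. Hence
\begin{equation}\label{pot}
\lambda_1\E\phi_1(G_1^*)+\lambda_2\E\phi_2(G_2^*)\leqslant\mm(\Lambda^*)^2+\delta_0,\qquad G_i^*\sim N(0,\Lambda_i^*).
\end{equation}
The quadratic forms $\psi_i(y)=\sup_x(2x\cdot y-|y|^2-\phi_i(x))$ satisfy $\lambda_1\psi_1+\lambda_2\psi_2\leqslant0$. For $r_0>0$, define a convex Lipschitz function on $\R^k\times\R$ by
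\[
\Psi(x,z)=\max_{|y|\leqslant r_0}\big(2x\cdot y-|y|^2+z\,\psi_1(y)/\lambda_2\big).
\]
It satisfies
\[
\Psi(x,-\lambda_2)\leqslant\phi_1(x),\qquad\Psi(x,\lambda_1)\leqslant\phi_2(x),\qquad\Psi(x,0)\geqslant|x|^2-|x|^4/r_0^2 .
\]

Consider the system $\dd x=\Gamma^{1/2}\Sigma(u)\dd W$, $\dd z=0$ on $[0,1]$, with running cost $c_0\cdot w(u)$ and terminal cost $\Psi$. Let $V(z)$ be its value from $(0,z)$. The fourth moment of $x(1)$ is bounded uniformly in $u$, so $V(0)\geqslant h_*-\delta_0$ for large $r_0$. The constant controls $u_1$ and $u_2$, together with \eqref{sep} and \eqref{pot}, give
\[
\lambda_1V(-\lambda_2)+\lambda_2V(\lambda_1)\leqslant h_*-3\delta_0 .
\]
So $V$ is not convex. This persists if $\Psi$ is replaced by a mollification within $\delta_0/2$ of it, and the mollified cost satisfies Assumption~\ref{ass}.
\end{proof}

For diagonal covariances, the two bounds match at every $\gamma$.

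\begin{theorem}\label{thm-diag}
Suppose that $a(u)=\operatorname{diag}(s_1(u)^2,\dots,s_k(u)^2)$ with $s_i\geqslant0$. Let $\gamma^*\in[1,\infty]$ be the infimum of all $\gamma\geqslant1$ with the following property: for every $\pi\in\mathcal P(U)$ there is $\nu\in\mathcal P(U)$ such that
\begin{equation}\label{diag}
w[\nu]=w[\pi],\qquad s_i^2[\nu]\leqslant\gamma\,(s_i[\pi])^2,\quad i=1,\dots,k.
\end{equation}
Then $\gamma\in[1,\infty)$ is attainable by Algorithm~\ref{alg} if $\gamma\geqslant\gamma^*$, and it is hard if $\gamma<\gamma^*$.
\end{theorem}

\begin{proof}
Let $\gamma\geqslant\gamma^*$. Since $\mathcal P(U)$ is weakly compact, the property holds at $\gamma$. The set $\Theta_0=\conv\{(w(u),\sqrt\gamma\,a(u)^{1/2}):u\in U\}$ is convex, so it has (R1) with $O=I_{\hat d}$. Condition (ii) of Lemma~\ref{lem-transfer} is \eqref{diag}, and condition (iii) is clear.

Let $\gamma<\gamma^*$. Then \eqref{diag} has no solution $\nu$ for some $\pi$, which we may take of the form $\sum_r\lambda_r\delta_{u_r}$. For any Gaussian coupling of $(a(u_r))$, Minkowski's inequality bounds the $i$th diagonal entry of $\Cov(\sum_r\lambda_rG_r)$ by $(s_i[\pi])^2$. Hence \eqref{fail} holds, and Theorem~\ref{thm-lower} applies.
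\end{proof}

Replacing $\Sigma$ by $E\Sigma$ with $E$ invertible does not change the class. Any two positive semidefinite matrices are simultaneously diagonalizable by congruence. So Theorem~\ref{thm-diag} covers every two-point domain.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(i)] Let $d=1$, $w(u)=u$ and $\Sigma(u)=(1,u\tp)\tp$, so that $\sigma$ is an arbitrary affine function of $u$. Then {\rm(P)} holds if and only if $U$ is convex.
\item[(ii)] Let $U\subset\R$ and $w(u)=\Sigma(u)=u$. Then $\gamma^*$ is given by \eqref{gap}. In particular, $\gamma=1$ is attainable if and only if $U$ is an interval, or has exactly one gap and this gap is symmetric about $0$.
\item[(iii)] Let $w$ be arbitrary and $\underline s^2I_k\preceq a(u)\preceq\overline s^2I_k$, with $0<\underline s\leqslant\overline s$. Then $\gamma=(\underline s+\overline s)^2/(4\underline s\,\overline s)$ is attainable. No smaller constant works for all such $(U,w,\Sigma)$.
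\item[(iv)] Let $U$ be finite, $w=0$, and $\Sigma$ arbitrary. Then $\gamma=|U|$ is attainable. No smaller constant works for all $\Sigma$.
\item[(v)] Let $U=\{u\in\R^{k\times k}:|\det u|=1,\ |u|\leqslant r_0\}$ with $r_0\geqslant\sqrt k$, and let $w=0$, $\Sigma(u)=u$. Then {\rm(P)} holds.
\end{itemize}
\end{corollary}

\begin{proof}
(i) A coupling has the form $G_i=\Sigma(u_i)Z_i$ with scalar standard Gaussians $Z_i$. Put $\bar u=\lambda_1u_1+\lambda_2u_2$. If $U$ is convex, take $Z_1=Z_2$ and $\nu=\delta_{\bar u}$. Conversely, the first diagonal entry of the inequality in (P) forces $Z_1=Z_2$. Then $a[\nu]\preceq\Sigma(\bar u)\Sigma(\bar u)\tp$, so $\Sigma(u)$ is proportional to $\Sigma(\bar u)$ for $\nu$-almost every $u$. Hence $\bar u\in U$.

(ii) For a random symmetric matrix $S$ with spectrum in $[\underline s,\overline s]\subset(0,\infty)$, we have the Kantorovich inequality
\begin{equation}\label{kant}
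\E S^2\preceq(\underline s+\overline s)\E S-\underline s\,\overline s\,I\preceq\frac{(\underline s+\overline s)^2}{4\underline s\,\overline s}(\E S)^2 .
\end{equation}
Equality holds for the scalar law on $\{\underline s,\overline s\}$ with mean $2\underline s\,\overline s/(\underline s+\overline s)$.

Let $\pi\in\mathcal P(U)$. If its mean belongs to $U$, the point mass at the mean solves \eqref{diag} with $\gamma=1$. Otherwise the mean lies in a gap $(u_-,u_+)$. Let $\nu$ be the law on $\{u_-,u_+\}$ with that mean. A convex function lies above its chord outside the gap, so $\nu$ minimizes the integral of every convex function among laws on $U$ with that mean. In particular $\int|u|\dd\nu\leqslant\int|u|\dd\pi$. Applying \eqref{kant} to $|u|$ under $\nu$ gives the upper bound on $\gamma^*$.

For the lower bound, take $\pi$ on $\{u_-,u_+\}$. By the same minimality, every $\nu$ with the same mean has $\int u^2\dd\nu\geqslant\int u^2\dd\pi$. So $\gamma^*\geqslant\int u^2\dd\pi/(\int|u|\dd\pi)^2$. The supremum of this ratio is the term in \eqref{gap}, and it is infinite if $u_-u_+=0$.

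(iii) Apply Lemma~\ref{lem-transfer} to $\Theta_0=\conv\{(w(u),\sqrt\gamma\,a(u)^{1/2}):u\in U\}$. Its condition (ii) holds by \eqref{kant}, with $\nu$ equal to the mixing measure. Sharpness follows from part (ii) with $U=\{\underline s,\overline s\}$.

(iv) Let $U=\{u_1,\dots,u_R\}$ and $\hat d=Rd$. Let $S_r$ have $\sqrt R\,\Sigma(u_r)$ as its $r$th block of columns and zeros elsewhere. Put $\Theta_0=\{0\}\times\conv\{S_1,\dots,S_R\}$. For $S=\sum_r\pi_rS_r$, we have $SS\tp=R\sum_r\pi_r^2a(u_r)$. This dominates $a[\nu]$ for $\nu_r=\pi_r^2/\sum_i\pi_i^2$, because $\sum_i\pi_i^2\geqslant1/R$. So Lemma~\ref{lem-transfer} applies. For sharpness, let $\Sigma(u_r)$ be the $r$th unit vector of $\R^R$ and let $\pi$ be uniform. Then \eqref{diag} reads $\nu_r\leqslant\gamma/R^2$, which forces $\gamma\geqslant R$.

(v) Take $G_i=a(u_i)^{1/2}Z$ with a common $Z$, and put $S=\sum_i\lambda_ia(u_i)^{1/2}$. Then $|S|\leqslant r_0$, and $\det S\geqslant1$ by the log-concavity of the determinant. The point mass at $(\det S)^{-1/k}S\in U$ satisfies (P).
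\end{proof}

\begin{remark}
Suppose that $x_0=0$, $b=0$ and $g=0$, and that $\Phi(sx)\leqslant s^2\Phi(x)$ and $f(t,sx)\leqslant s^2f(t,x)$ for $s\geqslant1$. Then $V_\gamma\leqslant\gamma V_1$. On a two-point domain, Algorithm~\ref{alg} then achieves an expected cost of at most $2\inf J+\delta$. No strong convexity is needed.
\end{remark}

\begin{remark}
Two cases remain open. For non-diagonal covariances and $\gamma>1$, we have not shown that the conditions of Theorem~\ref{thm-lower} and Lemma~\ref{lem-transfer} are complementary. Also, the upper bounds use that $\sigma$ does not depend on the state. The lower bound applies to any larger class of problems. We note finally that the grid size $M$ in Algorithm~\ref{alg} does not affect the number of queries, and that we have not bounded it.
\end{remark}

We close by comparing Algorithm~\ref{alg} with the method of \cite{JX}.

\begin{example}\label{ex}
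Let $U=\{0,1\}$, $n=2$, $d=T=1$, $x_0=0$, and let $A,b,f,g$ vanish. For small $\varepsilon>0$, take
\[
\sigma(u)=\begin{pmatrix}1-u\\u\end{pmatrix},\qquad\Phi(x)=\tfrac12x_1^2+2\varepsilon\Big(\sqrt{\varepsilon^2+x_2^2}-\varepsilon\Big).
\]
The cost is smooth and convex, and $\Phi_{xx}\preceq2I_2$ for every $\varepsilon$. For $u\equiv0$ we have $J(u)=1/2$, $p=(W,0)\tp$, $q=(1,0)\tp$ and $P=\operatorname{diag}(1,2)$. With $\Delta\sigma=(-1,1)\tp$, switching to the value $1$ changes Peng's Hamiltonian by
\[
q\cdot\Delta\sigma+\tfrac12\Delta\sigma\tp P\Delta\sigma=-1+\tfrac32>0 .
\]
So the algorithm of \cite{JX}, started at $u\equiv0$, never moves. The control $u\equiv1$ shows that $V_\gamma\leqslant2\varepsilon\sqrt\gamma$. Thus the global convergence stated in \cite[Theorem 3.6 and Corollary 3.9]{JX} does not hold on every non-convex domain. Letting $\varepsilon\to0$ shows that their algorithm does not guarantee $V_\gamma$ for any fixed $\gamma$.

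In contrast, Corollary~\ref{cor}(iv) shows that Algorithm~\ref{alg}, from any initial guess, gives
\[
\E_{\rm seed}J(u)\leqslant2\sqrt2\,\varepsilon+C(m^{-1}+\eta),
\]
with $C$ independent of $\varepsilon$. For this domain and this $\Sigma=\sigma$, we have $\gamma^*=2$. So every factor smaller than the one attained by Algorithm~\ref{alg} is hard.
\end{example}

\end{document}
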